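\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\Ap}{\mathsf{Ap}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator*{\avg}{avg}

\title{The Memory Cost of Learning Mean Field Games\\ with a Linear Population Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Population-aware linear function approximation learns a mean field game (MFG) online by updating the weights of $d$ basis measures. Its convergence guarantee requires the transition kernel to be $O(d^{-1/2})$-Lipschitz in the population. We show that, up to a logarithmic factor, this requirement is forced on every method that has small memory and a root-$T$ rate. We construct games with contraction modulus $\kappa$ whose equilibrium is exactly a mixture of the basis measures. At small target error $\delta$, every learner needs $2^{\Omega(\kappa\sqrt d)}$ bits of memory or $2^{\Omega(\kappa\sqrt d)}\delta^{-2}$ samples, and this exponent is tight for our basis. A learner that stores its observations needs only $\widetilde O(d\delta^{-2})$ samples whenever $\kappa\le1/4$. The same obstruction forces small-memory learners to amplify the distance from the equilibrium to the model by $\widetilde\Omega(\sqrt d)$. A second construction gives nearly the same thresholds with polynomially many states and inverse polynomial error. Conversely, a reweighted semi-gradient update attains both thresholds up to logarithmic factors for every basis, with no dependence on the Gram matrix.
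\end{abstract}

\section{Introduction}

In a mean field game (MFG) \citep{HMC,LL}, an agent interacts with the state distribution of a large population, and a learner must estimate this distribution along with a policy. \citet{ZCD} proposed to do so with \emph{population-aware linear function approximation} (PA-LFA), which writes the population as a mixture of $d$ fixed basis measures. Their algorithm, SemiSGD, uses each observation for one small update of the parameters and then discards it. After $T$ observations its error is $\widetilde O(T^{-1/2})$.

This guarantee has two limitations. 1) It needs very weak interaction. The total variation Lipschitz constant of the kernel is written as $L_P/\sqrt d$, and $L_P$ must be smaller than one by a factor that depends on the conditioning of the basis. Exact fixed-point iteration \citep{Guo} needs only a contraction modulus below one. 2) Its approximation error is measured after an $L_2$ projection, and this can be far larger than the total variation distance from the equilibrium to the model.

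Both limitations could be artifacts of the chosen update. We therefore ask: 1) Can another online method, perhaps with nonlinear updates, several timescales, or polynomially many extra parameters, tolerate interaction of constant strength? 2) Can it compete with the best mixture up to a constant factor? 3) If not, what does it cost to go further?

\textbf{Main results.} Let $\kappa$ be the contraction modulus, $\delta$ the target error, and $L=\kappa\sqrt d$. Thus $L$ is the constant $L_P$ of \citet{ZCD}.
\begin{itemize}
\item For an explicit basis and games whose equilibrium lies in the model, every learner needs $2^{\Omega(L)}$ bits or $2^{\Omega(L)}\delta^{-2}$ samples at small $\delta$, up to polynomial factors (Theorem~\ref{thm:cube}). The learner may have unlimited computation and may run the environment at populations outside the model.
\item The same bound holds for achieving approximation factor $\sqrt d/L$, even without interaction.
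\item Up to a factor $d^{\theta}$, for any $\theta>0$, both thresholds persist with polynomially many states and inverse polynomial $\delta$. Accepting a slower rate does not remove the dependence on $d$. With $\mathrm{poly}(d)\delta^{-r}$ samples and polynomial memory, the modulus must still be below $d^{-1/(5r)}$ (Theorem~\ref{thm:matrix}).
\item A reweighted SemiSGD update converges for every basis and every $L<1$, with $O(d\log T)$ bits (Theorem~\ref{thm:sgd}). For larger $L$, a cost of $2^{O(L^2)}$ suffices for every basis and $2^{O(L)}$ for the hard one, up to polynomial factors (Theorem~\ref{thm:moment}).
\end{itemize}
The factor $1/\sqrt d$ is therefore necessary for methods of this kind, while the conditioning of the basis is irrelevant.

\textbf{Related work.}
\citet{YGH} prove computational hardness of MFGs without contraction; our games are strict contractions. For value functions, a $\sqrt d$ amplification of misspecification is known to be unavoidable with few queries \citep{DKWY,LSW}, and \citet{MPW} determine approximation factors for linear fixed-point equations in Hilbert space. Those barriers concern samples alone. The population problem has no such barrier, since the minimum distance estimator achieves factor $3$ \citep{Yat,DL,BKM}. Larger factors are known for restricted estimators: $\sqrt d$ for locally linear ones \citep{HS}, and logarithmic factors for statistical query learning of Gaussians and product distributions \citep{DKS17,DKS22}. We borrow the idea of matching moments from the last two papers. We know of no earlier memory lower bound for population learning in MFGs.

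Our key lemma is a memory--sample trade-off. Truncating likelihoods along a computation comes from \citet{Raz}. \citet{GKR} treat testing, and \citet{GKLR} obtain memory bounds inversely proportional to the signal strength. \citet{DS} prove a tight product trade-off for uncorrelated alternatives. Recent general frameworks cover planted structures \citep{GHPS} and moment-matching Gaussian problems \citep{MST}. We claim no priority for the i.i.d.\ case of our lemma. In a game the law of an observation depends on the learner's memory, so we give a direct proof that allows this. Our constructions use averages of Riesz products, as in \citet{Mela}, and Fourier analysis of matrices over a finite field \citep{Del}.

\textbf{Notation.}
For a signed measure, $\|\cdot\|$ is the total variation norm, that is, the $L_1$ norm of its density. For a vector, $|\cdot|$ is the Euclidean norm. For functions on a finite set, the norms $\|\cdot\|_p$, inner products and convolutions use the uniform probability measure. Logarithms are in base $2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute positive constants.

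\section{Online population learning with bounded memory}

\subsection{Games and measure bases}

Fix linearly independent probability measures $\psi_1,\dots,\psi_d$ on a state space $\cS$. Their convex hull $\K$ is the PA-LFA model. To isolate population learning, we consider MFGs with one action, zero reward, and kernel
\[
P(\cdot\mid s,a,M)=\Phi(M),
\]
where $\Phi$ maps probability measures to probability measures. A lower bound for these games applies to every class that contains them. The game is \emph{$\kappa$-contractive}, for $\kappa<1$, if $\|\Phi(M)-\Phi(M')\|\le\kappa\|M-M'\|$ for all $M,M'$. It then has a unique mean field equilibrium (MFE) $\mu_*=\Phi(\mu_*)$.

These games mix in one step. They satisfy Assumptions 1--3 of \citet{ZCD} with $L_P=L=\kappa\sqrt d$. Assumption 4 of that paper further implies $L\le\lambda_{\min}(G_\psi)/(12F)\le1/12$, where $G_\psi$ is the Gram matrix of the basis and $F$ bounds $\sum_i\psi_i$.

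\begin{example}[Character bases]\label{ex}
Let $\cS$ be a finite vector space over $\mathbb F_2$, and identify measures with their densities relative to the uniform distribution. Given a set $\Lambda$ of $D=d-1$ nontrivial characters, put
\[
a=\sum_{\chi\in\Lambda}\chi,\qquad \psi_\chi=1+\chi\quad(\chi\in\Lambda),\qquad \psi_0=1-a/D .
\]
The \emph{cube basis} is the case $\cS\cong\{\pm1\}^D$, with $\Lambda$ the coordinate functions.
\end{example}

\subsection{Learners and tasks}

\begin{definition}[Learner]
An \emph{$(m,T)$-learner}, with $T\ge2$, has a memory $W_t\in\{0,1\}^m$ with a fixed initial value. At step $t=1,\dots,T$, it submits a probability measure $M_t$ computed from $W_{t-1}$, observes $s_t\sim\Phi(M_t)$, and computes $W_t$ from $(W_{t-1},s_t)$. Its output $\widehat M$ is computed from $W_T$. These maps are arbitrary. They may depend on $t$, the basis, the task, and a random seed stored free of charge. We write
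\[
\bar m=(m+\log T)\log^2T .
\]
\end{definition}

Every stochastic approximation method run at finite precision is a learner in this sense.

\begin{definition}[Tasks]
Let $0<\kappa<1$ and $0<\delta\le1/2$. A learner solves a task if the following holds with probability at least $3/4$ in every indicated game.
\begin{itemize}
\item $\Eq(\kappa,\delta)$: if the game is $\kappa$-contractive and $\mu_*\in\K$, then $\|\widehat M-\mu_*\|\le\delta$.
\item $\Ap(\kappa,\delta)$: if $\Phi$ is constant, then $\|\widehat M-\mu_*\|\le\kappa^{-1}\dist(\mu_*,\K)+\delta$.
\end{itemize}
\end{definition}

In $\Eq$ the model contains the equilibrium, but it need not contain $\Phi(M)$ for other $M$. The inherent approximation error $\epsilon_\psi$ in Theorem~2 of \citet{ZCD} is then zero. Both tasks are easy when observations can be stored.

\begin{proposition}[Unbounded memory]\label{prop:store}
For every basis and $\kappa\le1/4$, both tasks can be solved with $T=O(d\delta^{-2}\log\delta^{-1})$ if memory is unrestricted.
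\end{proposition}

This is a routine consequence of minimum distance estimation; see Appendix~\ref{app:moment}.

\section{Memory and sample lower bounds}

\begin{theorem}[Exponential cost]\label{thm:cube}
Take the cube basis and suppose $L=\kappa\sqrt d\ge16$. Every $(m,T)$-learner that solves $\Eq(\kappa,\delta)$ or $\Ap(\kappa,\delta)$ satisfies
\[
\bar m\gtrsim\frac{2^{-d}}{\delta}\qquad\text{or}\qquad \bar m\,T\gtrsim\frac{2^{L/16}}{\delta^2}.
\]
\end{theorem}

For a method whose memory is polylogarithmic in $1/\delta$ and whose rate is polynomial, the first alternative fails once $\delta$ is small.

\textbf{The hard games.}
The equilibrium is $1+\epsilon a_u$, where $a_u$ is a secret translate of the function $a$ in Example~\ref{ex}. Although $\|a\|_1$ is of order $\sqrt d$, there is a function $e$ with $\|e\|_1=O(k)$ whose Fourier coefficients agree with those of $a$ up to degree $k$ and are exponentially small beyond it. Away from equilibrium, the kernel subtracts $\epsilon e_u$. This takes a Lipschitz constant of only $O(k/\sqrt d)$, yet it erases all low-degree evidence of $u$. The remaining signal is large in total variation but is spread over too many directions to track in small memory.

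Theorem~\ref{thm:cube} uses exponentially many states and exponentially small $\delta$. Rank-one matrices over a finite field remove both features.

\begin{theorem}[Instances of polynomial size]\label{thm:matrix}
Fix an integer $N\ge1$ and one of the following regimes:
\begin{enumerate}
\item[(a)] $r=2$ and $\kappa=d^{-1/2+\theta}$, for a fixed $\theta\in(0,1/2)$;
\item[(b)] $r\ge2$ is a fixed integer and $\kappa=d^{-1/(5r)}$.
\end{enumerate}
There is a constant $C$ such that, for infinitely many $d$, some basis on at most $d^C$ states and some $\delta\ge d^{-C}$ have the following property. No learner with $m\le d^N$ and $T\le d^N\delta^{-r}$ solves $\Eq(\kappa,\delta)$ or $\Ap(\kappa,\delta)$.
\end{theorem}

The proofs are in Appendices~\ref{app:key} and~\ref{app:lower}.

\begin{remark}[A spurious projected MFE]
In the hard games for $\Eq$, the $L_2$ projection of $\Phi(M)$ onto the span of the basis is uniform for all $M$ near the uniform distribution. So the uniform distribution is a locally attracting projected MFE, and it is not the MFE. Yet $\epsilon_\phi=\epsilon_\psi=0$, and for $\kappa\le1/4$ the two Lipschitz conditions stated in Theorem~2 of \citet{ZCD} hold. Those conditions alone therefore do not give that theorem's bound for every projected MFE. Its proof treats the $L_2$ projection as non-expansive in total variation, which fails here. Our games violate their Assumption~4, so their convergence theorem is not contradicted.
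\end{remark}

\section{Reweighted SemiSGD and matching upper bounds}

By a theorem of \citet{Lew}, the span of the $\psi_i$ has a basis of densities $f=(f_1,\dots,f_d)$ with
\begin{equation}\label{eq:lewis}
\int ff^{\top}/|f|=I_d .
\end{equation}
Put $g=f/|f|$, with $g=0$ where $f=0$, and let $Z=\{z:\langle z,f\rangle\in\K\}$. We replace the PA-LFA semi-gradient $G_\psi\eta-\psi(s)$ by $z-g(s)$. The learner submits $M_t=\langle z_{t-1},f\rangle$ and sets
\begin{equation}\label{eq:update}
z_t=\Bigl[\Pi_Z\bigl(z_{t-1}-\alpha_t(z_{t-1}-g(s_t))\bigr)\Bigr],\qquad\alpha_t=\frac{2}{(1-L)(t+1)} .
\end{equation}
Here $\Pi_Z$ is the Euclidean projection, and $[\cdot]$ rounds to a smallest $T^{-2}$-net of $Z$. The output is $\widehat M=\langle z_T,f\rangle$.

\begin{theorem}[Convergence without conditioning]\label{thm:sgd}
For every basis, update \eqref{eq:update} uses $m=O(d\log T)$ bits. Suppose $\Phi$ is $\kappa$-contractive with $L<1$, and the law of each $s_t$ given the past is within $\zeta$ of $\Phi(M_t)$. Then
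\[
\E\|\widehat M-\mu_*\|\le\dist(\mu_*,\K)+\frac{\sqrt d}{1-L}\Bigl(2\dist(\mu_*,\K)+\zeta+\frac6{\sqrt T}\Bigr).
\]
In particular, for $L\le1/12$ both tasks are solved with $T=O(d\delta^{-2})$.
\end{theorem}

In a general MFG, one can take $\Phi(M)$ to be the steady distribution of the best response to $M$. Then $\zeta$ accounts for incomplete mixing and an inexact policy. We do not analyze simultaneous updates of a value function.

\begin{theorem}[Beyond the threshold]\label{thm:moment}
Let $\kappa\le1/500$. Both tasks can be solved with
\[
\max\{m,T\delta^2\}\le\mathrm{poly}(d,\log\delta^{-1})\cdot
\begin{cases}2^{O(L^2)}&\text{for every basis},\\ 2^{O(L)}&\text{for the cube basis}.\end{cases}
\]
\end{theorem}

\begin{corollary}[Tight exponent]\label{cor}
There is a constant $C$ such that the following holds for the cube basis, $\delta=4^{-d}$, and $C\log d\le L\le\sqrt d/500$. For either task, the least achievable value of $\max\{m,T\delta^2\}$ is $2^{\Theta(L)}$.
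\end{corollary}

Thus, for large $d$, the cost is polynomial for every basis when $\kappa=O(\sqrt{\log d/d})$. It is superpolynomial for some basis when $\kappa=\omega(\log d/\sqrt d)$. The proofs are in Appendix~\ref{app:upper}.

\section{Conclusion}

A population learner with polynomial memory and a root-$T$ rate tolerates interaction of strength $\widetilde\Theta(d^{-1/2})$ in the worst case over bases, and its best approximation factor is $\widetilde\Theta(\sqrt d)$. A change of coordinates lets the SemiSGD population update reach both limits. To go substantially further at this rate, one must use more memory or assume more about the game or the basis.

We leave two gaps. The exponent for the worst basis lies between $L$ and $L^2$. We also do not know the best power of $d$ in Theorem~\ref{thm:matrix}(b) when $r>2$.

\appendix

\section{Key lemmas}\label{app:key}

\subsection{Testing with bounded memory}

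Let $\cS$ and $U$ be finite, and fix a deterministic $(m,T)$-learner. Under $\PP_\circ$, the observations are independent and uniform. Under $\PP_u$, for $u\in U$, the observation $s_t$ has conditional density $1+h_u(M_t,\cdot)$. We regard $h(M,s)$ as a function on $U$.

\begin{lemma}[Testing]\label{lem:test}
Suppose that for all $M$, $s$ and $v\in\R^U$,
\[
\|h(M,s)\|_\infty\le\beta,\qquad\avg_{s'\in\cS}\,\langle v,h(M,s')\rangle^2\le\sigma^2\|v\|_2^2 .
\]
There is an absolute $c>0$ with the following property. If $\bar m\beta\le c$ and $\bar mT\sigma^2\le c$, then every event $\mathcal E$ determined by $W_T$ satisfies $\PP_\circ(\mathcal E)-\avg_u\PP_u(\mathcal E)\le1/4$.
\end{lemma}

\begin{proof}
Expectations are under $\PP_\circ$, and operations on $\R^U$ are pointwise. We may assume $\beta\le1/2$. Write $h_t=h(M_t,s_t)$.

\emph{Truncation.} Let $R_t(u)$ be the ratio $\PP_u(W_t=w)/\PP_\circ(W_t=w)$ at $w=W_t$. Then $R_0=1$ and $R_t=\E[R_{t-1}(1+h_t)\mid W_t]$. Define $\ell_0=1$ and
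\[
\tilde\ell_t=\E[\ell_{t-1}(1+h_t)\mid W_t],\qquad\ell_t=\min\{\tilde\ell_t,2\},\qquad y_t=\tilde\ell_t-\ell_t,\qquad\xi_t=\ell_{t-1}h_t .
\]
Thus $y_t$ is the mass removed at step $t$. We have $0\le\ell_t\le R_t$, $0\le y_t\le1$, and $\|\xi_t\|_\infty\le2\beta\le1$. For an interval $I$ of times, put $S_I=\sum_{t\in I}\xi_t$ and $Y_I=\sum_{t\in I}y_t$. We claim that
\begin{equation}\label{eq:rep}
\ell_t-1=\E[S_{[1,t]}-Y_{[1,t]}\mid W_t].
\end{equation}
Indeed, $s_t$ is independent of the past. So by induction, the conditional expectation of $S_{[1,t-1]}-Y_{[1,t-1]}$ given $(W_{t-1},s_t)$ is $\ell_{t-1}-1$. This pair determines $W_t$, and $\ell_t=\E[\ell_{t-1}+\xi_t-y_t\mid W_t]$, which proves \eqref{eq:rep}.

\emph{Using the memory bound.} Let $x=m+4\log T+10$. For a fixed $v\in\R^U$, the variables $\langle v,\xi_t\rangle$ are martingale differences. They are bounded by $2\beta\|v\|_1$ and have conditional variance at most $4\sigma^2\|v\|_2^2$. By the inequality of \citet{Fre}, a martingale with increments at most $b$ and total conditional variance at most $\nu$ exceeds $\sqrt{2\nu x}+2bx/3$ with probability at most $\exp(-x)$. Hence
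\[
\PP_\circ\bigl(\langle v,S_I\rangle>3\sigma\sqrt{x|I|}\,\|v\|_2+2x\beta\|v\|_1\bigr)\le2^{-x}.
\]
Let $V$ be any random element of $[-T,T]^U$ that takes at most $2^m$ values. A union bound over these values, together with $\langle V,S_I\rangle\le T^2$, gives
\begin{equation}\label{eq:dec}
\E\langle V,S_I\rangle\le3\sigma\sqrt{x|I|}\,\E\|V\|_2+2x\beta\,\E\|V\|_1+2^{-10}T^{-2}.
\end{equation}

\emph{Bounding the removed mass.} Put $Y=Y_{[1,T]}$, $p_1=\E\|Y\|_1$ and $p_2=(\E\|Y\|_2^2)^{1/2}$. The function $y_t$ is determined by $W_t$ and vanishes wherever $\ell_t\ne2$. So \eqref{eq:rep} gives
\[
\E\|y_t\|_1=\E\langle y_t,\ell_t-1\rangle=\E\langle y_t,S_{[1,t]}-Y_{[1,t]}\rangle .
\]
Summing over $t$ and using $\sum_ty_tY_{[1,t]}\ge Y^2/2$, we obtain
\begin{equation}\label{eq:energy}
p_1+p_2^2/2\le\sum_{i\le t}\E\langle y_t,\xi_i\rangle .
\end{equation}

Partition the pairs $i\le t$ into at most $2T$ products of intervals $I\times J$ with $\max I\le\min J$, as follows. The diagonal pairs form one level. The other levels come from repeatedly halving $[1,T]$ and pairing each left half with its right half. There are $n\le3\log T$ levels. Within a level, the intervals $I$ are disjoint and so are the intervals $J$.

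For each product, $Y_J$ is a function of $W_{\max I}$ and later observations. Hence $\E\langle Y_J,S_I\rangle=\E\langle V,S_I\rangle$ with $V=\E[Y_J\mid W_{\max I}]$, and \eqref{eq:dec} applies. Here $\E\|V\|_1=\E\|Y_J\|_1$ and $\E\|V\|_2\le(\E\|Y_J\|_2^2)^{1/2}$. Within a level, $\sum_JY_J\le Y$ and $\sum_JY_J^2\le Y^2$. By Cauchy--Schwarz, \eqref{eq:energy} becomes
\[
p_1+p_2^2/2\le3n\sigma\sqrt{xT}\,p_2+2nx\beta\,p_1+2^{-10}.
\]
Since $xn^2\lesssim\bar m$, we have $2nx\beta\le1/2$ when $c$ is small. Maximizing over $p_2$ gives $p_1\le9n^2xT\sigma^2+2^{-9}$.

\emph{Conclusion.} Use $\ell_T\le R_T$, then \eqref{eq:rep}, then \eqref{eq:dec} with $V=-\mathbf 1_{\mathcal E}$ viewed as a constant function on $U$:
\[
\PP_\circ(\mathcal E)-\avg_u\PP_u(\mathcal E)\le\E\langle\mathbf 1_{\mathcal E},Y-S_{[1,T]}\rangle\le p_1+3\sigma\sqrt{xT}+2x\beta+2^{-10}.
\]
This is at most $1/4$ when $c$ is small.
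\end{proof}

\subsection{From Fourier approximations to games}

Take a character basis as in Example~\ref{ex}. For a function $\varphi$ on $\cS$, write $\varphi_u(s)=\varphi(s+u)$.

\begin{lemma}[Reduction]\label{lem:red}
Suppose the numbers $A,p,\tau$ and a function $e$ of mean zero satisfy:
\begin{enumerate}
\item[(i)] $\|a\|_1\ge A>0$, and $\|a_u-a\|_1\ge A$ for all but at most a fraction $p$ of $u\in\cS$;
\item[(ii)] $\|e\|_1\le\kappa A/4$;
\item[(iii)] every Fourier coefficient of $b=a-e$ has absolute value at most $\tau$.
\end{enumerate}
Put $B=(D+\|e\|_\infty)/A$ and $H=A^2/(\tau^2+pD)$. Every $(m,T)$-learner for $\Eq(\kappa,\delta)$ or $\Ap(\kappa,\delta)$ satisfies
\[
\bar m\gtrsim1/(B\delta)\qquad\text{or}\qquad\bar mT\gtrsim H/\delta^2 .
\]
\end{lemma}

\begin{proof}
Let $\epsilon=4\delta/A$ and $\beta=4B\delta=\epsilon(D+\|e\|_\infty)$. If $\beta>1/3$, the first alternative holds, so assume $\beta\le1/3$. The density $\mu_u=1+\epsilon a_u$ lies in $\K$. Its weights are
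\[
\eta_0=(1-\epsilon a(u))/2\ge1/3,\qquad\eta_\chi=\eta_0/D+\epsilon\chi(u)\ge0 .
\]
The same formula with $\epsilon=0$ shows that $1\in\K$. The null game is $\Phi\equiv1$. The alternatives, indexed by $u\in\cS$, are
\[
\Phi_u(M)=\mu_u-\lambda_u(M)\,\epsilon e_u,\qquad
\lambda_u(M)=\begin{cases}\min\{1,\|M-\mu_u\|/(2\delta)\}&\text{for }\Eq,\\1&\text{for }\Ap.\end{cases}
\]
These are probability densities, since they have mean one and differ from $1$ by at most $\beta$. Note that $\epsilon\|e\|_1\le\kappa\delta$ and $\|\mu_u-1\|\ge4\delta$.

For $\Eq$, the map $\Phi_u$ is $\kappa$-contractive with equilibrium $\mu_u$. A successful output is at least $3\delta$ away from $1$. For $\Ap$, the equilibrium is within $\kappa\delta$ of $\K$ and more than $3\delta$ away from $1$. A successful output is within $2\delta$ of it. In both cases, the event $\mathcal E=\{\|\widehat M-1\|\le\delta\}$ has probability at least $3/4$ in the null game and at most $1/4$ in each alternative. Some value of the seed therefore gives $\PP_\circ(\mathcal E)-\avg_u\PP_u(\mathcal E)\ge1/2$.

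It remains to bound $\sigma$ in Lemma~\ref{lem:test}. Fix $M$. If $\lambda_u(M)<1$ and $\lambda_{u'}(M)<1$, then $\|a_u-a_{u'}\|_1<A$. By (i), $\lambda_u(M)=1$ for all but at most a fraction $p$ of $u$. Now $h_u=\epsilon(\lambda_ub_u+(1-\lambda_u)a_u)$, so
\[
\langle v,h(M,\cdot)\rangle=\epsilon\,(v\lambda)*b+\epsilon\,(v(1-\lambda))*a .
\]
By Parseval's identity, the first convolution has $L_2$ norm at most $\tau\|v\|_2$. The second has $L_2$ norm at most $\|v(1-\lambda)\|_1\|a\|_2\le\sqrt{pD}\,\|v\|_2$. We may thus take $\sigma=\epsilon(\tau+\sqrt{pD})$, and $\sigma^2\le32\delta^2/H$. Lemma~\ref{lem:test} forces $\bar m\beta>c$ or $\bar mT\sigma^2>c$.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:cube}}

Khintchine's inequality states that $\E|\langle z,s\rangle|\ge|z|/\sqrt2$ for uniform $s\in\{\pm1\}^D$ \citep{Sza}. Let $A=\sqrt{D/2}\ge\sqrt d/2$. Then $\|a\|_1\ge A$. If $u$ flips $j$ coordinates, then $\|a_u-a\|_1\ge\sqrt{2j}$, which is at least $A$ when $j\ge D/4$. By Hoeffding's inequality, (i) holds with $p=\exp(-D/8)$.

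Let $k=\lfloor\kappa A/8\rfloor$. Since $L\ge16$, we have $k\ge\max\{1,L/32\}$. Bernstein's inequality gives $|P'(0)|\le2k\max_{[-1/2,1/2]}|P|$ for polynomials $P$ of degree at most $k$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega$ on $[-1/2,1/2]$ with $\|\omega\|\le2k$ and $\int P\,d\omega=P'(0)$ for all such $P$. Define
\[
e(s)=\int\prod_{i=1}^D(1+\rho s_i)\,d\omega(\rho).
\]
Each product is a probability density. So $\|e\|_1\le2k\le\kappa A/4$ and $\|e\|_\infty\le2k(3/2)^D$, which gives (ii) and $B\lesssim2^d$.

A Fourier coefficient of $e$ of degree $j$ equals $\int\rho^j\,d\omega$. This is $1$ for $j=1$ and $0$ for all other $j\le k$. For $j>k$ it is at most $k2^{-k}$ in absolute value. Thus $e$ has mean zero, and (iii) holds with $\tau=A2^{-k}$. Finally, $k\le\sqrt D/8$ gives $pD=2A^2\exp(-D/8)\le2A^24^{-k}$. Hence $H\ge4^k/3\ge2^{L/16}/3$, and Lemma~\ref{lem:red} applies. \qed

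\subsection{Proof of Theorem~\ref{thm:matrix}}

We fix integers $k\ge2$ and $n\ge2k$ below, and let $q$ tend to infinity through powers of two. Let $\cS=\mathbb F_q^{n\times n}$. Its characters are $\chi_Y(X)=(-1)^{\mathrm{Tr}(\sum_{ij}X_{ij}Y_{ij})}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. Let $\Lambda$ consist of the $\chi_Y$ with $\rk Y=1$.

We repeatedly use $\prod_{i\ge1}(1-q^{-i})\ge1/4$. In particular, the number of matrices of rank $j$ is
\begin{equation}\label{eq:count}
\binom nj_q\prod_{i=0}^{j-1}(q^n-q^i)\ge q^{j(2n-j)}/4 .
\end{equation}
Also $D=(q^n-1)^2/(q-1)$, so $q^{2n-1}/4\le d\le q^{2n}$. Every fixed power of $q$ is therefore polynomial in $d$.

\emph{Condition (i).} Let $\omega$ be the density of $vw^\top$ for independent uniform $v,w\in\mathbb F_q^n$. Then $\widehat\omega(Y)=\PP(Yw=0)=q^{-\rk Y}$. The zero matrix arises from $2q^n-1$ pairs $(v,w)$, and each rank-one matrix from $q-1$ pairs. Since $\chi_Y(X)=\chi_X(Y)$, we get
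\begin{equation}\label{eq:a}
a(X)=\frac{q^n|\ker X|-2q^n+1}{q-1}.
\end{equation}
Let $A=q^{n-1}/2$. The function $a$ has mean zero and is at most $-q^{n-1}$ on invertible matrices, so $\|a\|_1\ge A$. For $u\ne0$, the function $a-a_u$ also has mean zero, and \eqref{eq:a} gives
\[
\|a-a_u\|_1=2\E(a-a_u)_+\ge\frac{2q^n}{q-1}\sum_{v\ne0}\PP(Xv=0,\ X+u\text{ invertible}).
\]
At least $q^{n-1}(q-1)$ vectors $v$ have $uv\ne0$. Extend such a $v$ to a basis and condition on $Xv=0$. Then $X+u$ maps $v$ to a nonzero vector and the other basis vectors to independent uniform vectors. So its term in the sum is at least $q^{-n}/4$. Hence $\|a-a_u\|_1\ge A$, and (i) holds with $p=q^{-n^2}$. Note that $A^2/(pD)\gtrsim q^{n^2-2}$.

\emph{The approximation.} Define
\[
P(z)=\prod_{i\in\{0,2,3,\dots,k\}}\frac{z-q^{-i}}{q^{-1}-q^{-i}}=\sum_lc_lz^l,\qquad e=\sum_lc_l\,\omega^{*l},
\]
where $\omega^{*0}$ is the density of the point mass at zero. Then $\widehat e(Y)=P(q^{-\rk Y})$, which equals $\widehat a(Y)$ when $\rk Y\le k$. Moreover,
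\begin{align}
\|e\|_1&\le\sum_l|c_l|\le4\prod_{i=2}^k\frac{q(1+q^{-i})}{1-q^{1-i}}\le32q^{k-1},\label{eq:e1}\\
|\widehat e(Y)|&\le2\prod_{i=2}^k\frac{q^{1-i}}{1-q^{1-i}}\le8q^{-k(k-1)/2}\qquad(\rk Y>k).\label{eq:e2}
\end{align}
In both parts below, $1/\delta$ is polynomial in $d$. A learner within the stated budgets therefore has $\bar m=o(d^{N+1})$.

\emph{Part (a).} Fix an integer $\ell>1/\theta$. Take $k>2\ell(2N+1)$ and $n=\ell k$. By \eqref{eq:e1}, for large $q$,
\[
4\|e\|_1/A\le256q^{k-n}\le256d^{-1/2+1/(2\ell)}\le\kappa .
\]
The bound $\|e\|_\infty\le q^{n^2}\|e\|_1$ gives $B\lesssim q^{n^2}$, and \eqref{eq:e2} gives $H\gtrsim q^{k^2}$. Take $\delta=q^{-n^2}d^{-N-1}$. The first alternative of Lemma~\ref{lem:red} fails for large $q$. So does the second, because $\bar mT\delta^2\le d^{2N+1}\le q^{2\ell k(2N+1)}=o(q^{k^2})$.

\emph{Part (b).} We smooth $e$ to reduce its supremum norm. Take $k>2r^2(N+1)$ and $n=2rk$. Let $\pi$ be the density of the uniform distribution on matrices of rank $n-2k$. By \eqref{eq:count}, $\|\pi\|_2^2\le\|\pi\|_\infty\le4q^{4k^2}$. By invariance under row and column operations, $\widehat\pi(Y)$ depends only on $\rk Y$. By \eqref{eq:a}, its value at rank one is
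\[
\phi=\frac{\langle\pi,a\rangle}{D}=\frac{q^{n+2k}-2q^n+1}{(q^n-1)^2}\ge\frac{q^{2k-n}}2 .
\]
For $\rk Y>k$, Parseval's identity and \eqref{eq:count} give $\widehat\pi(Y)^2\le16q^{5k^2-2nk}$.

Apply Lemma~\ref{lem:red} to $e'=(\pi*e)/\phi$. Its Fourier coefficients still agree with those of $a$ up to rank $k$. By \eqref{eq:e1}, for large $q$,
\[
4\|e'\|_1/A\le512q^{-k}\le512d^{-1/(4r)}\le\kappa .
\]
The bounds $\|e'\|_\infty\le\|\pi\|_\infty\|e\|_1/\phi$ and $n+1\le4k^2$ give $B\lesssim q^{4k^2}$. By \eqref{eq:e2} and $1/\phi\lesssim A$, we may take $\tau^2\lesssim A^2q^{5k^2-2nk}$. Thus $H\gtrsim q^{(4r-5)k^2}$.

Take $\delta=q^{-4k^2}d^{-N-1}$. Again the first alternative fails. So does the second, because
\[
\bar mT\delta^2\le d^{2N+1}\delta^{2-r}\le q^{(4r-8)k^2}d^{(N+1)r}\le q^{(4r-6)k^2}.
\]
This completes the proof. \qed

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:sgd}}

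For a signed measure $v$, put $z(v)=\int g\,dv$. Then $|z(v)|\le\|v\|$. By \eqref{eq:lewis}, $z(\langle y,f\rangle)=y$ for all $y\in\R^d$, and $\int|f|=d$. Cauchy--Schwarz gives
\[
\|\langle y,f\rangle\|\le\Bigl(\int\langle y,f\rangle^2/|f|\Bigr)^{1/2}\Bigl(\int|f|\Bigr)^{1/2}=\sqrt d\,|y| .
\]
Hence $Z$ lies in the unit ball, and its net has at most $(3T^2)^d$ points. Also, the map $\Psi(y)=z(\Phi(\langle y,f\rangle))$ is $L$-Lipschitz on $Z$.

Let $M^\circ=\langle z^\circ,f\rangle$ be a point of $\K$ closest to $\mu_*$. Then $|\Psi(z^\circ)-z^\circ|\le\|\Phi(M^\circ)-M^\circ\|\le2\dist(\mu_*,\K)$. Put $w=1-L$, $\xi=2\dist(\mu_*,\K)+\zeta$ and $\Delta=z_{t-1}-z^\circ$. Given the past,
\[
\E\langle\Delta,z_{t-1}-g(s_t)\rangle\ge w|\Delta|^2-\xi|\Delta|\ge\frac w2|\Delta|^2-\frac{\xi^2}{2w}.
\]
The semi-gradient has norm at most $2$, and $\Pi_Z$ does not increase the distance to $z^\circ$. Rounding adds at most $4T^{-2}\le4\alpha_t^2$ to the squared distance. Therefore $x_t=\E|z_t-z^\circ|^2-\xi^2/w^2$ satisfies
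\[
x_t\le(1-\alpha_tw)x_{t-1}+8\alpha_t^2,\qquad\text{so}\qquad t(t+1)x_t\le(t-1)t\,x_{t-1}+32/w^2 .
\]
Summing gives $x_T\le32/(w^2T)$. The stated bound follows from $\|\widehat M-\mu_*\|\le\dist(\mu_*,\K)+\sqrt d\,|z_T-z^\circ|$.

Markov's inequality now gives the claim for $\Eq$. For $\Ap$, run the update with $L=0$. Markov's inequality gives the factor $12\sqrt d\le1/\kappa$. \qed

\subsection{Proofs of Proposition~\ref{prop:store} and Theorem~\ref{thm:moment}}\label{app:moment}

\emph{Minimum distance iteration.} For a symmetric class $\F$ of bounded functions, let
\[
\|v\|_\F=\sup\Bigl\{\int\varphi\,dv:\varphi\in\F,\ \|\varphi\|_\infty\le1\Bigr\}\le\|v\| .
\]
Suppose that $\kappa\le1/4$ and, for some $\Gamma\le1/(4\kappa)$,
\begin{equation}\label{eq:norming}
\|v\|\le\Gamma\|v\|_\F\qquad\text{for all }v\in\K-\K .
\end{equation}
Suppose also that $n$ samples from any $\mu$ yield an estimate $\widehat\mu$ of its integrals with $\E\|\widehat\mu-\mu\|_\F\le\varepsilon$. Let $M'$ minimize $\|M-\widehat\mu\|_\F$ over $M\in\K$. For every $M^\circ\in\K$,
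\[
\|M'-M^\circ\|\le2\Gamma\|\widehat\mu-M^\circ\|_\F\le2\Gamma\|\mu-M^\circ\|+2\Gamma\|\widehat\mu-\mu\|_\F .
\]
Take $\varepsilon=\delta/(32\Gamma)$. Since $2\Gamma+1\le1/\kappa$, one round solves $\Ap$ by Markov's inequality. For $\Eq$, hold the current estimate $M$ fixed during a round, so that $\mu=\Phi(M)$, and take $M^\circ=\mu_*$. Then
\[
\E\|M'-\mu_*\|\le\tfrac12\E\|M-\mu_*\|+\delta/16 .
\]
After $O(\log\delta^{-1})$ rounds the expected error is at most $\delta/4$, which solves $\Eq$.

\emph{Proof of Proposition~\ref{prop:store}.} Let $\F$ consist of the functions $\pm(2\cdot\mathbf 1\{v>0\}-1)$, with $v$ in the span of the basis. Then \eqref{eq:norming} holds with $\Gamma=1$. The sets $\{v>0\}$ have VC dimension at most $d$, so the empirical measure achieves $\varepsilon=O(\sqrt{d/n})$ \citep{DL}. \qed

\emph{Tracking a linear space.} Now let $\F$ be a linear space of dimension $Q$. By Auerbach's lemma, it has a basis of functions bounded by one in which every $\varphi\in\F$ has coefficients at most $\|\varphi\|_\infty$ in absolute value. The learner keeps running sums of these functions, rounding each term to a multiple of $1/n$. This gives $\varepsilon\le2Q/\sqrt n$. It also keeps the sums from the previous round, which determine $M$. Thus $m=O(Q\log n)$ and $n=O(\Gamma^2Q^2\delta^{-2})$. It remains to find a space of small dimension satisfying \eqref{eq:norming} with $\Gamma=O(\sqrt d)$ and $\Gamma\le1/(4\kappa)$.

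\emph{A bounded polynomial.} For odd $k$, let $C_k$ be the Chebyshev polynomial of degree $k$, and put
\[
P(y)=\frac1{2k}\int_0^y\bigl(C_k(t)/t\bigr)^2dt=\sum_lc_ly^l .
\]
On $[-1,1]$ we have $|C_k(t)|=|\sin(k\arcsin t)|\le\min\{1,k|t|\}$, and $|C_k(t)|\ge2k|t|/\pi$ when $|t|\le1/k$. Hence on $[-1,1]$,
\begin{equation}\label{eq:P}
|P|\le1,\qquad|P'|\le k/2,\qquad yP(y)\ge\tfrac15\min\{ky^2,|y|\}.
\end{equation}
The absolute values of the coefficients of $C_k$ sum to at most $3^k$, so $\sum_l|c_l|\le9^k$.

We reduce dimension by the standard argument for approximate rank \citep[see][]{ALSV}. For $z,x$ in the unit ball, $P(\langle z,x\rangle)$ is the inner product of the vectors
\[
\bigoplus_l\operatorname{sgn}(c_l)|c_l|^{1/2}z^{\otimes l}\qquad\text{and}\qquad\bigoplus_l|c_l|^{1/2}x^{\otimes l},
\]
which have norm at most $3^k$. Let $\eta=1/(100\sqrt d)$. Round $z$ and $x$ to an $(\eta/k)$-net of the ball, which changes $P(\langle z,x\rangle)$ by at most $\eta$. By the Johnson--Lindenstrauss lemma, a linear map to dimension $2^{O(k)}\mathrm{poly}(d)$ preserves the resulting inner products up to $\eta$.

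Consequently, for any map $g$ from $\cS$ to the unit ball, there is a space $\F$ of dimension $2^{O(k)}\mathrm{poly}(d)$ that approximates every $P(\langle z,g\rangle)$ with $|z|\le1$ uniformly within $2\eta$. We also include the coordinates of $g$ in $\F$. The approximants are bounded by $2$, so
\begin{equation}\label{eq:F}
\|v\|_\F\ge\frac12\int P(\langle z,g\rangle)\,dv-\eta\|v\| .
\end{equation}

\emph{General bases.} Take $g=f/|f|$ and $v=\langle z,f\rangle$ with $|z|=1$. Put $y=\langle z,g\rangle$, and let $\lambda$ be the measure with density $|f|$. Then $dv=y\,d\lambda$, the mass of $\lambda$ is $d$, and $\|v\|\le\sqrt d$. Testing against $y$ gives $X:=\|v\|_\F\ge\int y^2d\lambda=1$. By \eqref{eq:P} and \eqref{eq:F}, $\int\min\{ky^2,|y|\}\,d\lambda\le11X$. Splitting at $|y|=1/k$ and using Cauchy--Schwarz,
\[
\|v\|=\int|y|\,d\lambda\le11X+\sqrt{11dX/k}\le\bigl(11+\sqrt{11d/k}\bigr)X .
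\]
As $\kappa\le1/500$, an odd $k=O(1+L^2)$ makes this factor at most $1/(4\kappa)$.

\emph{The cube basis.} Every element of $\K-\K$ is a multiple of some $v(s)=\langle z,s\rangle$ with $|z|=1$, and $\|v\|\le1$. Take $g(s)=s/\sqrt D$. Let $k$ be the least odd integer that is at least $120\kappa\sqrt D$. Then $k=O(1+L)$, and $\rho=k/\sqrt D\le1$ because $\kappa\le1/500$. By \eqref{eq:P},
\[
vP(v/\sqrt D)\ge\tfrac15\min\{\rho v^2,|v|\}\ge\tfrac\rho5\bigl(|v|-\tfrac14\bigr).
\]
By Khintchine's inequality, the right side has mean at least $\rho/11$. So \eqref{eq:F} gives $\|v\|_\F\ge\rho/22-\eta\ge\rho/30$. Thus \eqref{eq:norming} holds with $\Gamma=30/\rho\le1/(4\kappa)$. This proves Theorem~\ref{thm:moment}. \qed

\subsection{Proof of Corollary~\ref{cor}}

The upper bound follows from Theorem~\ref{thm:moment}, since $\log\delta^{-1}=2d$ and $L\ge C\log d$. For the lower bound, let $X=\max\{1,m,T\delta^2\}$. We may assume $X\le2^{d/2}$. Then $\log T=O(d)$ and $\bar m=O(Xd^3)$. Taking $C$ large forces $d$ to be large, so the first alternative of Theorem~\ref{thm:cube} fails. The second gives $X^2d^3\gtrsim2^{L/16}$, and hence $X=2^{\Omega(L)}$. \qed

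\end{document}
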